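# The second term and the exact rate in the double exponential limit theorem for weighted deviations of kernel density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kartashov and Sakhanenko gave conditions under which the weighted sup-norm of a centred kernel density estimate on the line has a double exponential limit. We find the second term of this approximation, in any dimension $d$. The kernel has compact support and polynomial bracketing numbers (bounded variation suffices for $d=1$), and no Pickands-type condition is imposed. The sequence $h_n^d$ varies regularly with index in $(-1,0)$. The density and the weight are positive, with modulus of continuity $o(1/|\log r|)$, on a finite union of convex bodies, and they satisfy variance, tail and centring conditions outside it. The correction consists of a universal term and an explicit contribution of single observations. When the outer contributions are $o(1/\log n)$, the error under the best affine normalization is equivalent to $c_*/\log h_n^{-d}$, with an absolute constant $c_*$. This can fail for the modulus $O(1/|\log r|)$.

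**Keywords:** kernel density estimators, weighted sup-norm, double exponential law, rate of convergence, Gaussian fields.

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$ with a common density $f$. The estimate with kernel $K$ and bandwidth $h_n$ is

$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK_t(X_i),\qquad K_t(x):=K\Big(\frac{t-x}{h_n}\Big).$$

For a weight $\psi\ge0$ put

$$\beta_n(B):=\sqrt{nh_n^d}\,\sup_{t\in B}\psi(t)|f_n(t)-\mathbf Ef_n(t)|,\qquad \beta_n:=\beta_n(\mathbb R^d),$$

$$w:=\psi\sqrt f,\qquad l_n:=\log h_n^{-d},\qquad \lambda_n:=\sqrt{nh_n^dl_n},\qquad G(x):=e^{-e^{-x}}.$$

For $d=1$, Giné, Koltchinskii and L. Sakhanenko [2], building on [3], extended the theorem of Bickel and Rosenblatt [4] to weighted suprema over the whole line. They showed that

$$\mathbf P\big(A_n(\beta_n-A_n)\le x\big)\to G(x)\tag{1}$$

for suitable $A_n\sim\sqrt{2l_n}$. Kartashov and A. Sakhanenko [1, Theorem 1] simplified the hypotheses considerably. Neither theorem gives a rate. Both require piecewise monotonicity of $w$ and the Pickands-type condition

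$$\int(K(u+t)-K(u))^2du\sim C|t|^\alpha,\qquad t\to0.\tag{2}$$

Our aim is to replace (1) by an expansion with a second term, and to determine the best attainable error

$$\Delta_n:=\inf_{a>0,\;b\in\mathbb R}\ \sup_x\big|\mathbf P(a(\beta_n-b)\le x)-G(x)\big|.$$

We do this for every $d$, without (2) and without monotonicity. Under the assumptions of Subsection 2.1, when two explicit tail quantities are $o(1/l_n)$, we obtain

$$l_n\Delta_n\to c_*:=\frac14\min_{\alpha_0,\alpha_1}\max_x\,|x^2+\alpha_1x+\alpha_0|\,G'(x)>0.\tag{3}$$

The limit does not depend on the kernel, the density, the weight or the dimension.

The closest earlier results on rates are the following. Hall [6] found the order $1/\log n$ for maxima of independent normal variables. Konakov and Piterbarg [5] obtained expansions for the standardized deviation on a bounded interval, where the accompanying Gaussian process is stationary, under regularity conditions on its covariance. The quadratic correction in our expansion is the one familiar from these two cases. Hall [7] showed that the convergence of such suprema is logarithmically slow. As discussed in [8], further terms are usually obtained by the Rice method, which needs smooth paths, while the Pickands method gives only the main term. We know of no earlier second-order result for general weights on the whole space, or for kernels with no prescribed local structure.

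We do not compute the tail of the Gaussian supremum. We show instead that its logarithm is locally quadratic and identify the quadratic coefficient (Lemma 17). Two known tools are combined for this: Ehrhard's inequality [10], which is also used for density bounds (see [11]), and an exponential change of measure (compare [12]). The role of single observations with large weight was recognized in [2, 3]. The splitting of the space, and the covering of its outer part by small cubes, follow [1].

The results are stated in Subsection 2.2 and compared with [1] in Subsection 2.3.

## 2. Main results

**2.1. Main assumptions.** We use the maximum norm $|\cdot|$ and often write $h,l,\lambda$ for $h_n,l_n,\lambda_n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line, and $n$ is always large. The probability space is complete, so the suprema below are measurable. A supremum over the empty set is zero. Put

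$$\kappa:=\sup|K|,\qquad \overline\psi_r(t):=\sup_{|y|\le r}\psi(t+y),\qquad p_n(t):=\mathbf P(|X-t|\le h),$$

$$Q_n(t):=\{s:|s-t|\le h/2\},\qquad \Psi_n:=\{t:\kappa\psi(t)>\lambda_n\},$$

$$\hat w_n(t):=h^{-d}\,\overline\psi{}^{\,2}_{h/2}(t)\,p_n(t),\qquad \hat\sigma_n^2(t):=h^{-d}\sup_{s\in Q_n(t)}\psi^2(s)\,\mathbf EK_s^2(X)\le\kappa^2\hat w_n(t),$$

with $\infty\cdot0=0$. Our assumptions are as follows.

**(A)** The observations are independent with density $f$, and $\psi:\mathbb R^d\to[0,\infty)$ is Borel.

**(H)** $h_n^d=n^{-\eta}s(n)$, where $0<\eta<1$ and $s$ is slowly varying.

**(K)** $K$ is bounded and Borel, vanishes outside $[-1/2,1/2]^d$, and $\int K^2=1$. There is $C$ such that, for every probability measure $\nu$ and every $\varepsilon\in(0,1/2)$, the functions $K(t-\cdot)$, $|t|\le1/2$, can be covered by $\varepsilon^{-C}$ brackets $[g_1,g_2]$ with $\int(g_2-g_1)d\nu\le\varepsilon$.

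**(D)** The set $D$ is a finite union of compact convex sets with non-empty interiors. The functions $f$ and $\psi$ are positive on $D$, $\max_Dw=1$, and

$$\omega(r):=\sup_{s,t\in D,\;|s-t|\le r}\Big(\Big|\log\frac{f(s)}{f(t)}\Big|+\Big|\log\frac{\psi(s)}{\psi(t)}\Big|\Big)=o\Big(\frac1{|\log r|}\Big),\qquad r\to0.\tag{4}$$

**($\overline{\mathrm D}$)** The complement of $D_n:=\{t:Q_n(t)\subset D\}$ is covered by countably many cubes $Q_n(t)$, $t\in T_n\cup T_n'$. Distinct points of $T_n$ are at least $h/2$ apart, and for some $\theta\in(0,1)$

$$\sup_{t\in T_n}\hat w_n(t)\le C,\qquad\sum_{t\in T_n}e^{-\theta l_n/\hat\sigma_n^2(t)}\le C.\tag{5}$$

The exceptional set $T_n'$, which may be empty, satisfies

$$\rho_n:=\sum_{t\in T_n'}\min\big\{(np_n(t))^2,\ \hat w_n(t)/l_n\big\}\to0.$$

**(T)** $n\mathbf P(\overline\psi_{2h_n}(X)>\varepsilon\lambda_n)\to0$ for some $\varepsilon>0$.

**(M)** $\ m_*:=\limsup_n\sqrt{nh_n^d/(2l_n)}\,\sup_{t\in\Psi_n}\psi(t)|\mathbf Ef_n(t)|<1$.

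The bracketing property in (K) holds for functions of bounded variation on the line, for their tensor products, and for Hölder functions on $\mathbb R^d$; see Subsection 3.5.

**2.2. Main results.** The effect of a single observation is described by

$$J_n(x):=\frac1{\sqrt{nh_n^d}}\sup_{t\in\Psi_n}\psi(t)\big|K_t(x)-n\mathbf EK_t(X)\big|,\qquad \tau_n(u):=n\mathbf P(J_n(X)>u).$$

Put also

$$G_n(x):=G(x)+\frac{x^2G'(x)}{4l_n},\qquad q_n:=n\mathbf P\big(\kappa\overline\psi_{h_n/2}(X)>\lambda_n\big).$$

**Theorem 1.** *Let the assumptions of Subsection 2.1 hold. Then there are numbers $a_n\sim b_n\sim\sqrt{2l_n}$ such that*

$$\sup_x\Big|\mathbf P\big(a_n(\beta_n-b_n)\le x\big)-G_n(x)\,e^{-\tau_n(b_n+x/a_n)}\Big|=o(1/l_n)+O(\rho_n).\tag{6}$$

*The exponential factor may be omitted at the cost of an additional error $O(q_n)$, and $q_n\to0$.*

**Corollary 2.** *Under the same assumptions $\Delta_n=O(1/l_n+q_n+\rho_n)$. If $q_n+\rho_n=o(1/l_n)$, then (3) holds.*

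In regular cases the conditions are simpler.

**Corollary 3.** *Assume (A), (H) and (K).*

*(a) Let (D) hold, let $\psi=0$ outside $D$, and let $f$ either vanish outside $D$ or be continuous in a neighbourhood of $D$. Then (3) holds.*

*(b) Let (D) hold for every sufficiently large cube centred at the origin. Suppose that $\limsup_{|t|\to\infty}w(t)<1$, that $\log\psi$ is uniformly continuous, and that $n\mathbf P(\psi(X)>\lambda_n)\to0$. Then (6) holds with $\rho_n=0$. If $\mathbf E\psi^\gamma(X)<\infty$ for some $\gamma>2/(1-\eta)$, then (3) holds. If the tail of $\psi(X)$ is regularly varying, then*

$$\Delta_n\asymp\frac1{l_n}+n\mathbf P(\psi(X)>\lambda_n).\tag{7}$$

We do not give the norming constants in closed form, but they can be expressed through one stationary field. Let $W$ be Gaussian white noise on $\mathbb R^d$, let $L:=\lceil l_n^3\rceil$, and put

$$M_n:=\sup_{t\in[0,L-1]^d}\Big|\int K(t-y)W(dy)\Big|,\qquad\Theta_n(u):=\frac1{(Lh_n)^d}\int_D\mathbf P(w(t)M_n>u)\,dt.$$

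**Proposition 4.** *Under the assumptions of Theorem 1, let $\Theta_n(A_n)=1$ and $\Theta_n(A_n')=e^{-1-1/(4l_n)}$. Then (1) holds. If moreover $\omega(r)=o(1/\log^2r)$, then (6) holds with $b_n=A_n$ and $a_n=1/(A_n'-A_n)$.*

The symbol $o$ in (4) cannot be replaced by $O$.

**Proposition 5.** *Let $d=1$, let $X$ be uniform on $D=[0,1]$, and assume (H) and (K). For every $\gamma>0$ there is a weight satisfying the assumptions of Corollary 3(a), except that only $\omega(r)=O(1/|\log r|)$, for which $l_n\Delta_n\to c_*|1-\gamma^2/2|$ along a subsequence.*

**2.3. Comparison of conditions.** For $d=1$, conditions (A), (H), (K) and (D) follow from their namesakes in [1], with the weight taken to be Borel. Condition (T) is condition (14) of [1]. The two remaining hypotheses of [1] are

$$\hat w_n(t)=o(l_n)\quad\text{for }t\in\partial D,\tag{8}$$

$$\hat w_n(t)\le c_0\quad\text{if }\operatorname{dist}(t,D)\ge h_n\text{ and }\overline\psi_{2h_n}(t)\le\varepsilon\lambda_n,\tag{9}$$

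with a constant $c_0\le\eta/(12\kappa^2)$.

**Proposition 6.** *Let $d=1$ and assume (A), (H), (K), (D) and (T). Then (8) and (9), with any $c_0<1/\kappa^2$, imply ($\overline{\mathrm D}$).*

Thus Theorem 1 applies under the hypotheses of [1, Theorem 1] together with (M). In that case the constants $A_n$ of [1] may be used in (1), by the convergence of types applied to [1, Proposition 5] and Proposition 8 below.

**Remark 7.** Condition (M) is absent from [1], but it is almost necessary. Since $q_n\to0$, the estimate $f_n$ vanishes on $\Psi_n$ with probability tending to one. Hence (1) forces $m_*\le1$. The term $\mathbf Ef_n$ is omitted in the proof of [1, Lemma 22], and the other hypotheses do not control it.

For example, let $K=\mathbf 1_{[-1/2,1/2]}$, $h_n=n^{-1/2}$, $f(t)=c\exp(-e^{t^2})$ and $\psi(t)=c'\exp(e^{t^2}/8)$, with $w(0)=1$. Where $\psi\le\lambda_n$, the function $e^{t^2}$ changes by $o(1)$ over distances $O(h_n)$. So $\hat w_n\sim2w^2$ there, and $\mathbf P(\overline\psi_{2h_n}(X)>\lambda_n)=O(\lambda_n^{-8})=O(n^{-2})$. All hypotheses of [1, Theorem 1] hold with $D$ a large interval. However, for fixed $n$ and $t\to\infty$,

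$$\psi(t)\mathbf Ef_n(t)\ge\psi(t)f(t-h_n/4)/4\to\infty,$$

so $\beta_n=\infty$ almost surely. A condition such as (M) must therefore be added to that theorem as well.

## 3. Proofs of main results

**3.1. Main auxiliary propositions.** Fix $\theta_0\in(0.9,1)$ with $\theta_0>m_*$ and $\theta_0^2>\theta$. Put $u_0:=\theta_0\sqrt{2l}$, so that $u_0>1.2\sqrt l$.

**Proposition 8.** *Under (A), (H), (K) and (D) there are $a_n\sim b_n\sim\sqrt{2l_n}$ such that*

$$\sup_x\big|\mathbf P\big(a_n(\beta_n(D_n)-b_n)\le x\big)-G_n(x)\big|=o(1/l_n).$$

**Proposition 9.** *Under the assumptions of Theorem 1, the following two statements hold outside an event of probability $o(1/l_n)+O(\rho_n)$:*

*(i) $\beta_n(\mathbb R^d\setminus(D_n\cup\Psi_n))\le u_0$;*

*(ii) no point of $\Psi_n$ has two observations within distance $h/2$.*

These propositions are proved in Sections 5 and 4, respectively.

**3.2. Proof of Theorem 1.** Let $u\ge u_0$ and $E:=\{x:J_n(x)>u\}$. By (M),

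$$\psi(t)\,n|\mathbf EK_t(X)|\le u_0\sqrt{nh^d},\qquad t\in\Psi_n.\tag{10}$$

Hence each point of $E$ is within distance $h/2$ of a point of $\Psi_n$. This gives $\tau_n(u)\le q_n$, and $q_n\to0$ by Lemma 12(a) below.

Suppose that (i) and (ii) hold. For $t\in\Psi_n$, at most one of the numbers $K_t(X_i)$ is non-zero. By (10), $\beta_n(\Psi_n)\le u$ if and only if no observation lies in $E$. Consequently,

$$\mathbf P(\beta_n\le u)=\big(1-\tau_n(u)/n\big)^n\,\mathbf P(\beta_n'\le u)+o(1/l)+O(\rho_n).$$

Here $\beta_n'$ is $\beta_n(D_n)$ computed, with the same centring, from a sample whose law is that of $X$ given $X\notin E$.

We obtain such a sample by replacing each observation lying in $E$ by an independent draw from the conditional law. The number of replacements has mean $\tau_n(u)\le1$, so it exceeds $l^2$ with probability at most $l^{-2}$. Each replacement changes $\beta_n(D_n)$ by at most $C/\sqrt{nh^d}\le n^{-c}$. The functions $G_n$ are uniformly Lipschitz, so Proposition 8 gives

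$$\mathbf P(\beta_n'\le u)=G_n(a_n(u-b_n))+o(1/l)$$

uniformly in $u\ge u_0$. Also $(1-\tau_n(u)/n)^n=e^{-\tau_n(u)}+O(1/n)$. This proves both assertions for $u=b_n+x/a_n\ge u_0$.

For $u<u_0$ we have $x\le-cl$. Then both $G_n(x)$ and $\mathbf P(\beta_n\le u)\le\mathbf P(\beta_n(D_n)\le u_0)$ are $o(1/l)$. □

**3.3. Proofs of Corollaries 2 and 3.** Let $F_n$ be the distribution function of $a_n(\beta_n-b_n)$.

**Lemma 10.** *Suppose that, along some sequence of indices, $0<\varepsilon_n\to0$ and $(F_n-G)/\varepsilon_n\to r$ pointwise. Then along this sequence*

$$\liminf\Delta_n/\varepsilon_n\ge\inf_{\alpha_0,\alpha_1}\sup_x|r(x)-(\alpha_0+\alpha_1x)G'(x)|.$$

*If the convergence to $r$ is uniform, then $\Delta_n/\varepsilon_n$ converges to the right-hand side.*

*Proof.* We have

$$\Delta_n=\inf\sup_x\big|F_n(x)-G\big(x+\varepsilon_n(\alpha_0+\alpha_1x)\big)\big|,$$

the infimum being over $\alpha_0\in\mathbb R$ and $\alpha_1>-1/\varepsilon_n$. For bounded $\alpha_0,\alpha_1$, the last function equals $G(x)+\varepsilon_n(\alpha_0+\alpha_1x)G'(x)+o(\varepsilon_n)$ uniformly in $x$. This gives the upper bound in the uniform case.

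Along a subsequence on which $\Delta_n=O(\varepsilon_n)$, nearly optimal $\alpha_0,\alpha_1$ are bounded, as one sees by taking $x=0$ and $x=1$. Passing to their limit points gives the lower bound. □

Corollary 2 follows from Theorem 1 and Lemma 10 with $\varepsilon_n=1/l$ and $r=x^2G'/4$.

To verify (5) we shall use that $y^{-1}e^{-\theta l/y}$ increases on $(0,\theta]$. It follows that

$$\hat\sigma_n^2(t)\le\theta\quad\Longrightarrow\quad e^{-\theta l/\hat\sigma_n^2(t)}\le\hat\sigma_n^2(t)e^{-l}/\theta\le Ch^d\hat w_n(t).\tag{11}$$

*Proof of Corollary 3.* Take $T_n'=\emptyset$, and let $T_n$ consist of the points $t\in h\mathbb Z^d$ with $Q_n(t)\not\subset D_n$.

(a) Only $O(h^{1-d})$ of these cubes meet $D$. For them $\hat w_n\le C$ and $\hat\sigma_n^2\le1+o(1)$, and for the others $\hat w_n=0$. So (5) holds for any $\theta\in(1-1/d,1)$. As $\psi$ is bounded, (T) and (M) are trivial and $q_n=0$. Corollary 2 applies.

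(b) Uniformly over $|s-x|\le3h$ we have $\psi(s)=(1+o(1))\psi(x)$. Hence (T) holds and

$$\hat w_n(t)\le2h^{-d}\int_{|x-t|\le h}w^2(x)\,dx\le C.$$

If the cube $D$ is large enough, then $\hat\sigma_n^2\le\theta$ on $T_n$ for some $\theta<1$. By (11), the sum in (5) is at most $C\mathbf E\psi^2(X)$, which is finite by Lemma 12(c). For $t\in\Psi_n$,

$$\psi(t)\,n|\mathbf EK_t(X)|\le Cnh^d/\psi(t)\le C\lambda/l,\tag{12}$$

so (M) holds. Thus (6) holds with $\rho_n=0$. The moment condition gives $q_n\le Cn\lambda^{-\gamma}\le n^{-c}$, and hence (3).

Now let the tail be regularly varying. By (12),

$$\sqrt{nh^d}\,J_n(x)\le(1+o(1))\kappa\psi(x)+o(\lambda)$$

uniformly in $x$, and the reverse estimate holds when $\kappa\psi(x)\ge1.1\lambda$. Therefore, for each fixed real $x$,

$$\tau_n(b_n+x/a_n)\sim q_n':=n\mathbf P(\kappa\psi(X)>\sqrt2\lambda)\asymp q_n\asymp n\mathbf P(\psi(X)>\lambda).$$

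Corollary 2 gives the upper bound in (7).

For the lower bound put $\varepsilon_n=1/l+q_n'$. By (6), every subsequence has a further subsequence along which

$$(F_n-G)/\varepsilon_n\to p\,x^2G'/4-(1-p)G$$

for some $p\in[0,1]$. This limit is not in the linear span of $G'$ and $xG'$, so Lemma 10 completes the proof. □

**3.4. Proof of Proposition 6.** In each component of $\{t:\operatorname{dist}(t,D)\ge h\}$ choose a grid that contains the endpoints and has steps between $h/2$ and $h$. Let $T_n$ consist of the grid points with $\overline\psi_{2h}(t)\le\varepsilon\lambda$. Let $T_n'$ consist of the other grid points and the points of $\partial D$. The corresponding cubes cover the complement of $D_n$.

Each real number is within distance $h$ of at most five grid points. By (8) and Lemma 12(a),

$$\rho_n\le\sum_{t\in\partial D}\hat w_n(t)/l+\big(5n\mathbf P(\overline\psi_{3h}(X)>\varepsilon\lambda)\big)^2\to0.$$

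On $T_n$ we have $\hat w_n\le c_0$ and $\hat\sigma_n^2\le\theta:=\kappa^2c_0<1$. By (11) and Lemma 12(c), the sum in (5) is at most $C\mathbf E\min\{\overline\psi_{3h}(X),\lambda\}^2\le C$. □

**3.5. Corollaries from Condition (K).** We first justify the examples given in Subsection 2.1. The translates of a bounded monotone function are totally ordered. Grouping them by the value of their $\nu$-integral gives $O(1/\varepsilon)$ brackets of size $\varepsilon$. Differences and products of bounded classes inherit polynomial bracketing numbers, which covers functions of bounded variation and their tensor products. For a Hölder kernel it is enough to take a grid in $t$.

**Lemma 11.** *Let $V\subset Q_n(t)$ and $\psi_V:=\sup_V\psi<\infty$.*

*(a) $\mathbf E\beta_n^2(V)\le C\psi_V^2\,p_n(t)/h^d$.*

*(b) There is a set $V'\subset V$ of at most $n^C$ points such that*

$$\mathbf P\Big(\beta_n(V)>\beta_n(V')+C\psi_V/\sqrt{nh^d}\Big)\le n^{-5}.$$

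*Moreover, for each $s\in V$ there is $s'\in V'$ with $\mathbf E\big(\psi(s)K_s(X)-\psi(s')K_{s'}(X)\big)^2\le C\psi_V^2n^{-2}$.*

*Proof.* We may assume that $\psi_Vp_n(t)>0$. Apply (K) to the law of $(X-t)/h$ given $|X-t|\le h$, and discretize the factor $\psi(s)/\psi_V\in[0,1]$. This covers the functions $\psi(s)K_s/\psi_V$, $s\in V$, by $\varepsilon^{-C}$ brackets with

$$|g_1(x)|,\,|g_2(x)|\le\kappa\mathbf 1\{|x-t|\le h\},\qquad\mathbf E(g_2-g_1)(X)\le\varepsilon p_n(t).$$

So the $L^2$ bracketing integral relative to this envelope is bounded by a constant. In that case the second moment of the supremum of the normalized empirical process is at most a constant times the second moment of the envelope [13, Theorems 2.14.2 and 2.14.5]. This is (a).

For (b) take $\varepsilon=n^{-2}$ and choose one function of the class in each bracket. For a given bracket, $U:=\sum_i(g_2-g_1)(X_i)/(2\kappa)$ is a sum of independent $[0,1]$-valued variables, and $\mathbf EU\le1/n$ because $\kappa\ge1$. Hence $\mathbf En^U\le e$ and $\mathbf P(U>k)\le en^{-k}$. The centred sums of two functions in this bracket differ by at most $2\kappa U+1/n$. A union bound with a large constant $k$ gives the first claim. The second follows from $(g_2-g_1)^2\le2\kappa(g_2-g_1)$. □

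**3.6. Corollaries from Conditions (H) and (T).** The next lemma develops the argument of [1, Lemma 12].

**Lemma 12.** *Let $Y_n:=\overline\psi_{3h_n}(X)$ and $r:=5/(1-\eta)$. Then:*

*(a) $n\mathbf P(Y_n\ge\delta\lambda_n)\to0$ for every $\delta>0$;*

*(b) $n\mathbf P(Y_n\ge\lambda_n/l_n^2)\le l_n^r$;*

*(c) $\mathbf E\min\{Y_n,\lambda_n\}^2\le C$.*

*Proof.* The sequences $h_n$ and $\lambda_n$ vary regularly with indices $-\eta/d$ and $(1-\eta)/2$. By Potter's bounds [16, Theorem 1.5.6] there are $m_1$ and $c$ such that $2h_m\ge3h_n$ for $m_1\le m\le cn$. For these $m$, condition (T) gives

$$\mathbf P(Y_n>\varepsilon\lambda_m)\le\delta_m/m,\qquad\text{where }\delta_m\to0.$$

For (a) take $m=\lfloor c'n\rfloor$ with $c'$ small. For (b) take $m=\lfloor n/l_n^r\rfloor$, for which $\lambda_m/\lambda_n=l_n^{-5/2+o(1)}$. For (c) use all $m=2^k$ in the admissible range. This bounds the expectation by $C+C\sum_k2^{-k}\lambda_{2^k}^2<\infty$. □

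## 4. Proof of Proposition 9

**4.1. Estimates for one cube.** For $t\in T_n\cup T_n'$ let $N$ be the number of observations within distance $h$ of $t$. Put

$$Q:=Q_n(t),\qquad\mu:=np_n(t),\qquad m:=\lambda/\overline\psi_{h/2}(t),$$

so that $\hat w_n(t)=\mu l/m^2$. Cubes with $\mu=0$ or $\overline\psi_{h/2}(t)=0$ contribute nothing and are ignored. Define

$$P_t:=\mathbf P\big(\beta_n(Q\setminus\Psi_n)>u_0\big)+\mathbf P(N\ge2)\,\mathbf 1\{Q\cap\Psi_n\ne\emptyset\}.$$

Since $\Psi_n\cap D=\emptyset$ for large $n$, it suffices to prove that $\sum_tP_t=o(1/l)+O(\rho_n)$.

**Lemma 13.** *For every $t$,*

$$P_t\le C\min\{\mu^2,\hat w_n(t)/l\}.\tag{13}$$

*If $\theta<\theta_1<\theta_0^2$, $t\in T_n$ and $m\ge cl^{1/4}$, then*

$$P_t\le n^{-5}+\exp\Big\{-\frac{\theta_1l}{\hat\sigma_n^2(t)+Cl/m}\Big\}.\tag{14}$$

*Proof.* We have $\beta_n(Q\setminus\Psi_n)\le(N+\mu)\sqrt l$ and $\mathbf P(N\ge k)\le\mu^k$. So $P_t\le2\mu^2$ if $\mu\le0.1$, and the bound $C\mu^2$ is trivial otherwise.

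By Lemma 11(a), the first term of $P_t$ is at most $C\hat w_n(t)/l$. If $Q$ meets $\Psi_n$, then $m<\kappa$, and $\mathbf P(N\ge2)\le\mu\le\kappa^2\hat w_n(t)/l$. This proves (13).

For (14) we use Bousquet's inequality [14]. Let $Z=\max_g|\sum_ig(X_i)|$, where $g$ runs over a finite class of centred functions with $|g|\le U$ and $n\mathbf Eg^2(X)\le\sigma^2$. Then

$$\mathbf P(Z\ge\mathbf EZ+z)\le\exp\Big\{-\frac{z^2}{2\sigma^2+4U\mathbf EZ+2Uz/3}\Big\}.$$

In our case $Q$ does not meet $\Psi_n$. Take $V=Q$ in Lemma 11 and $Z=\beta_n(V')$. Then $\mathbf EZ\le C$, and we may take $U=2\kappa\sqrt l/m$, $\sigma=\hat\sigma_n(t)$ and $z=u_0-C-C\sqrt l/m\sim u_0$. □

**4.2. Summation.** By (13), the set $T_n'$ contributes $O(\rho_n)$. The separation of the points of $T_n$ gives, for $y\ge0$,

$$\sum_{t\in T_n:\ \overline\psi_{h/2}(t)\ge y}np_n(t)\le5^d\,n\mathbf P(Y_n\ge y).\tag{15}$$

In particular, the cubes with $\mu\le n^{-2}$ contribute $O(1/n)$, by (13). There are at most $5^dn^3$ other cubes, so the terms $n^{-5}$ in (14) are negligible.

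Fix an integer $k\ge2r+5$, put $m_0:=\kappa(k+1)$, and divide the remaining cubes into three groups.

*The group $m\le m_0$.* Here $\mu\le C/l$ by (5), and $\sum\mu\to0$ by (15) and Lemma 12(a). By (13) the contribution is $o(1/l)$.

*The group $m_0<m\le l^2$.* These cubes do not meet $\Psi_n$, and $\sum\mu\le5^dl^r$ by Lemma 12(b).

If $\mu\le l^{-1/2}$, then $\beta_n(Q)>u_0$ implies $\kappa(N+\mu)>m$, and so $N\ge k$. Thus $P_t\le\mu^k\le\mu l^{-r-2}$, and such cubes contribute $O(l^{-2})$.

At most $Cl^{r+1/2}$ cubes of the group have $\mu>l^{-1/2}$. For them $m^2=\mu l/\hat w_n(t)\ge c\sqrt l$, and the exponential in (14) is at most $\exp(-cl^{1/4})$.

*The group $m>l^2$.* If $\hat\sigma_n^2(t)\le l^{-1/2}$, the exponential in (14) is at most $\exp(-cl^{3/2})\le n^{-5}$. Otherwise it is at most $e^{-cl}e^{-\theta l/\hat\sigma_n^2(t)}$, because $\hat\sigma_n^2(t)\le C$. By (5), the group contributes $O(n^{-c})$.

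Proposition 9 is proved. □

## 5. Proof of Proposition 8

Recall that $L=\lceil l^3\rceil$, and put $\omega_n:=\omega(2Lh)$. Up to and including formula (24), condition (4) is used only through the continuity of $f$ and $\psi$ on $D$ and the relation

$$\omega_n=o(1/l).\tag{16}$$

For Dudley's entropy bound, the Gaussian concentration inequality, Anderson's inequality and the Cameron–Martin formula we refer to [15].

**5.1. The accompanying Gaussian field.** For $t\in D_n$ let

$$Z(t):=\psi(t)h^{-d/2}\int K_t(y)\sqrt{f(y)}\,W(dy),\qquad\tilde\beta:=\sup_{D_n}|Z|.$$

Then $\mathbf EZ^2(t)=w^2(t)(1+O(\omega_n))$.

A *cell* is a non-empty set $D_n\cap h(j+[0,1)^d)$ with $j\in\mathbb Z^d$. Two cells are *adjacent* if $|j-j'|\le1$. The restrictions of $Z$ to pairwise non-adjacent cells are independent.

Apply (K) with $\nu$ uniform on $[-1,1]^d$. Since $f$ and $\psi$ are bounded on $D$, each cell can be covered by $\varepsilon^{-C}$ balls of radius $\varepsilon<1/2$ in the canonical metric of $Z$. In particular, $Z$ has a continuous version.

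Let $\xi$ be any separable centred Gaussian field with such covering numbers and with variances at most $\sigma^2$, where $c\le\sigma\le C$. Then for large $z$

$$\mathbf P(\sup\xi>z)\le z^Ce^{-z^2/(2\sigma^2)}.\tag{17}$$

Indeed, cover the index set by $z^C$ balls of radius $z^{-2}$. By Dudley's bound the expected supremum over each ball is at most $1/z$, and Gaussian concentration gives (17).

**Lemma 14.** *For some $c>0$ and all $u$,*

$$\mathbf P(\tilde\beta\le u-n^{-c})-n^{-c}\le\mathbf P(\beta_n(D_n)\le u)\le\mathbf P(\tilde\beta\le u+n^{-c})+n^{-c}.$$

*Proof.* Let $I$ be the union, over all cells, of the sets given by Lemma 11(b). It has at most $n^C$ points, and $\beta_n(D_n)-\beta_n(I)\le n^{-c}$ outside an event of probability $n^{-4}$.

Each point of a cell is within canonical distance $Cn^{-1/2}$ of a point of $I$ in the same cell. By Dudley's bound and concentration, $\tilde\beta-\max_I|Z|\le n^{-1/4}$ outside an event of probability $1/n$.

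The field

$$Z^0(t):=Z(t)-\psi(t)h^{-d/2}\,\mathbf EK_t(X)\int\sqrt f\,dW$$

has the covariance of $\sqrt{nh^d}\,\psi(f_n-\mathbf Ef_n)$. It differs from $Z$ by at most $Ch^{d/2}|\int\sqrt f\,dW|$.

Finally we use the following case of [9, Proposition 2.1]. Take $n$ centred i.i.d. vectors in $\mathbb R^p$ whose coordinates have variances in $[c,C]$ and are bounded by $U\ge1$. On rectangles, the law of their normalized sum differs from the Gaussian law with the same covariance by at most $C(U^2\log^7(pn)/n)^{1/6}$. Here $p\le n^C$ and $U=Ch^{-d/2}$. So the distribution functions of $\beta_n(I)$ and $\max_I|Z^0|$ differ by at most $n^{-c}$. □

**5.2. Reduction to independent blocks.** Put $S(u):=\sum_Q\mathbf P(\sup_Q|Z|>u)$, the sum being over all cells. Choose $t_0\in D$ with $w(t_0)=1$. By convexity of the pieces of $D$,

$$\text{at least }c(r/h)^d\text{ cells lie within distance }r\text{ of }t_0,\quad\text{if }Ch\le r\le1.\tag{18}$$

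By (17), (18) and the normal tail estimate at one point of each cell, for every small fixed $\varepsilon>0$ we have

$$S\big((1+\varepsilon)\sqrt{2l}\big)\to0,\qquad S\big((1-\varepsilon)\sqrt{2l}\big)/l\to\infty.$$

The tails in question are continuous at these levels, by the concavity recalled in Subsection 5.3. So there is $u_*$ with $S(u_*)=l$, and all levels with $1\le S(u)\le l$ are equivalent to $\sqrt{2l}$.

For $i\in\{0,\dots,L-1\}$, consider the cells whose index has a coordinate congruent to $i$ modulo $L$. Each cell arises for at most $d$ values of $i$. Hence for some $i$ these cells contribute at most $dl/L\le dl^{-2}$ to $S(u_*)$.

Remove these cells. The others form *blocks* $B$, each the intersection of $D_n$ with a cube of side $(L-1)h$. The restrictions of $Z$ to different blocks are independent. Put

$$\sigma_B^2:=\sup_B\mathbf EZ^2,\qquad P_B(u):=\mathbf P\big(\sup_B|Z|>u\big),\qquad\Lambda(u):=\sum_BP_B(u).$$

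The cells of a block split into $2^d$ classes of pairwise non-adjacent cells. Therefore

$$\sum_{Q\subset B}\mathbf P\big(\sup_Q|Z|>u\big)\le2^{d+1}P_B(u)\tag{19}$$

whenever the left-hand side is at most one. By (17), this is so for $u\ge c\sqrt l$.

**Lemma 15.** *Uniformly in $u$, $\mathbf P(\tilde\beta\le u)=e^{-\Lambda(u)}+O(l^{-2})$. There is $b=b_n\sim\sqrt{2l}$ with $\Lambda(b)=1$ and $S(b)\le l$.*

*Proof.* For $u\ge u_*$ we have $\mathbf P(\tilde\beta\le u)=\prod_B(1-P_B(u))+O(l^{-2})$. Also $\sum_BP_B^2(u)\le l\max_BP_B(u_*)\le le^{-l/2}$. This proves the first claim for $u\ge u_*$.

By (19), $\Lambda(u_*)\ge cl$. The first claim for $u<u_*$ follows by monotonicity. By continuity there is $b>u_*$ with $\Lambda(b)=1$, and then $1\le S(b)\le l$. □

**5.3. A corollary from Ehrhard's inequality.** In this subsection and the next we fix a block $B$ and a level $v\asymp\sqrt l$. Put $\xi:=Z/\sigma_B$ on $B$, so that $1-C\omega_n\le\mathbf E\xi^2\le1$. All estimates are uniform in $B$.

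**Lemma 16.** *Let $M$ be either $\sup_B|\xi|$, or $\sup_Q\xi$ for a cell $Q\subset B$, or the variable $M_n$ of Subsection 2.2. On the interval $|z-v|\le v/4$, the function*

$$H_M(z):=\log\mathbf P(M>z)+z^2/2$$

*is $O(\log v)$ and is Lipschitz with constant $Cv^{-1}\log v$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. The events $\{M\le z\}$ are level sets of a convex functional. By Ehrhard's inequality [10], $\chi(z):=\Phi^{-1}(\mathbf P(M\le z))$ is concave.

A block has at most $v^C$ cells, and the same is true of the unit cubes in the definition of $M_n$. By (16) and (17),

$$cv^{-1}e^{-z^2/2}\le\mathbf P(M>z)\le v^Ce^{-z^2/2},\qquad|z-v|\le v/2.$$

Thus $H_M=O(\log v)$ and $\chi(z)=z+O(v^{-1}\log v)$ on this larger interval.

For $|z-v|\le v/4$, the one-sided derivatives of $\chi$ lie between the slopes of the chords from $z$ to $v/2$ and to $3v/2$. So they equal $1+O(v^{-2}\log v)$. Since $\Phi'(y)/(1-\Phi(y))=y+O(1/y)$, almost everywhere we have

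$$H_M'(z)=z-\chi'(z)\big(\chi(z)+O(1/v)\big)=O(v^{-1}\log v).\qquad\square$$

**5.4. Main lemma.** Over increments of order $1/v$, Lemma 16 leaves an error $O(v^{-2}\log v)$, which exceeds the term we are looking for. We now show that this error is linear in the increment, up to $o(v^{-2})$. Write $P(z):=\mathbf P(\sup_B|\xi|>z)$ and $H(z):=\log P(z)+z^2/2$.

**Lemma 17.** *There is a number $\gamma_1=O(v^{-1}\log^3v)$ such that, uniformly in $|\delta|\le Cv^{-1}\log v$,*

$$H(v+\delta)-H(v)=\gamma_1\delta+O\big(v^{-5/2}\log^5v+v\omega_n|\delta|\big).$$

*Proof. Step 1: local shifts.* Polynomials are dense in $L^2$ on a cube, so there is a multi-index $\alpha$ of minimal degree with $\int z^\alpha K(z)dz\ne0$. By minimality, $\int K(t-y)y^\alpha dy$ is a non-zero constant. Hence a multiple $\varphi$ of $y^\alpha\mathbf 1\{|y|\le2\}$ satisfies

$$\int K(t-y)\varphi(y)\,dy=1\quad\text{for }|t|\le3/2.$$

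For a cell $Q\subset B$ let $t_Q$ be the centre of its lattice cube, and put

$$Y_Q:=h^{-d/2}\int\varphi\big((y-t_Q)/h\big)\,W(dy).$$

Then $\mathbf EY_Q^2=\Gamma:=\int\varphi^2\ge1$, and

$$r_Q(t):=\mathbf EY_Q\xi(t)=1+O(\omega_n)\quad\text{on }Q\text{ and the adjacent cells}.\tag{20}$$

*Step 2: counting clusters.* Order the cells of $B$. Let $E_Q$ be the set of functions that take a positive value on $Q$ and are non-positive on all earlier cells adjacent to $Q$. For $|z-v|\le1$ put

$$N:=\sum_Q\big(\mathbf 1\{\xi-z\in E_Q\}+\mathbf 1\{-\xi-z\in E_Q\}\big),\qquad R(z):=\sum_Q\mathbf P(\xi-z\in E_Q).$$

Then $\mathbf EN=2R(z)$ and $N\le v^C$. Also $N\ge1$ if and only if $\sup_B|\xi|>z$.

If $N\ge2$, there are two possibilities. The first is that $|\xi|$ exceeds $z$ on two non-adjacent cells. By independence and (17), this has probability at most $v^Ce^{-z^2}$.

The second is that $\xi(s)-\xi(t)>2z$ for some $s,t$ in equal or adjacent cells. For such $s,t$, relation (20) and the Cauchy–Schwarz inequality give $\mathbf E(\xi(s)+\xi(t))^2\ge3/\Gamma$. Hence $\mathbf E(\xi(s)-\xi(t))^2\le4-3/\Gamma$. By (17), the second possibility has probability at most $e^{-(1+c)z^2/2}$.

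Since $P(z)\ge cv^{-1}e^{-z^2/2}$, we obtain

$$P(z)=2R(z)\big(1+O(e^{-cv^2})\big).\tag{21}$$

*Step 3: change of measure.* Let $|\delta|\le v^{-1/2}$ and $z=v+\delta$. Suppose that exactly one of the functions $\xi-z$ and $\xi-v-\delta r_Q$ belongs to $E_Q$. By (20), we then have $|\sup_{Q'}\xi-z|\le C\omega_n|\delta|$ for some cell $Q'$ equal or adjacent to $Q$. By Lemma 16, the last event has probability at most $Cv\omega_n|\delta|\,\mathbf P(\sup_{Q'}\xi>z)$. Summing over the cells and using (19) and (21), we get

$$\sum_Q\mathbf P(\xi-v-\delta r_Q\in E_Q)=R(v+\delta)\big(1+O(v\omega_n|\delta|)\big).$$

By the Cameron–Martin formula the left-hand side equals

$$\sum_Q\mathbf E\big[e^{-\delta Y_Q-\Gamma\delta^2/2};\ \xi-v\in E_Q\big]=R(v)\,e^{-v\delta-\Gamma\delta^2/2}\,\mathbf Ee^{-\delta\zeta},$$

where $\zeta$ has the distribution

$$\mathbf P(\zeta\in\cdot\,):=\frac1{R(v)}\sum_Q\mathbf P(Y_Q-v\in\cdot\,,\ \xi-v\in E_Q).$$

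This distribution does not depend on $\delta$. Together with (21) we find

$$H(v+\delta)-H(v)=\tfrac12(1-\Gamma)\delta^2+\log\mathbf Ee^{-\delta\zeta}+O\big(v\omega_n|\delta|+e^{-cv^2}\big).\tag{22}$$

*Step 4: the tails of $\zeta$.* Let $y\ge0$. If $\sup_Q\xi>v$ and $\pm(Y_Q-v)>y$, then the field $\xi\pm(Y_Q-\xi)/v$ exceeds $v+y/v$ somewhere on $Q$. By (16) and (20), the variance of this field is at most $1+Cv^{-2}$. So (17) bounds the probability of this event by $v^Ce^{-v^2/2-y/2}$.

Summing over $Q$ and dividing by $R(v)\ge cv^{-1}e^{-v^2/2}$ gives $\mathbf P(|\zeta|>y)\le v^Ce^{-y/2}$. Therefore $\mathbf E|\zeta|^3e^{|\delta\zeta|}\le C\log^3v$. Taylor's formula in (22) now shows that, for $|\delta|\le v^{-1/2}$,

$$H(v+\delta)-H(v)=\gamma_1\delta+\gamma_2\delta^2+O\big(|\delta|^3\log^3v+v\omega_n|\delta|+e^{-cv^2}\big),\tag{23}$$

where $\gamma_1$ and $\gamma_2$ do not depend on $\delta$.

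*Step 5: the coefficients.* Take $\delta=\pm v^{-1/2}$ in (23). The left-hand side is $O(v^{-3/2}\log v)$ by Lemma 16. The remainder is $O(v^{-3/2}\log^3v)$ by (16). Subtracting and adding the two relations gives

$$\gamma_1=O(v^{-1}\log^3v),\qquad\gamma_2=O(v^{-1/2}\log^3v).$$

The lemma follows on returning to (23) with $|\delta|\le Cv^{-1}\log v$. □

**5.5. Completion of the proof.** The numbers $\pi_B:=P_B(b)$ sum to one. Note that $c\le\sigma_B\le1+O(\omega_n)$. Apply Lemma 17 with $v=b/\sigma_B$ and $\delta=x/(b\sigma_B)$. Uniformly in $|x|\le4\log l$, we obtain

$$\Lambda\Big(b+\frac xb\Big)=\sum_B\pi_B\exp\Big\{-\vartheta_Bx-\frac{x^2}{2b^2\sigma_B^2}+o\Big(\frac{1+|x|}l\Big)\Big\},\qquad\vartheta_B=\sigma_B^{-2}+O\Big(\frac{\log^3l}l\Big).\tag{24}$$

We now use (4) in full to show that the slopes $\vartheta_B$ concentrate. Fix $\varepsilon>0$ and take $r=e^{-\varepsilon\sqrt l}$ in (18). On the cells counted there, $\mathbf EZ^2=1+o(l^{-1/2})$ by (4). Hence

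$$l\ge S(b)\ge c\,h^{-d}b^{-1}\exp\{-d\varepsilon\sqrt l-b^2/2-o(\sqrt l)\}.$$

Since $\varepsilon$ is arbitrary, $h^{-d}e^{-b^2/2}\le e^{o(\sqrt l)}$. By (17), for each fixed $\varepsilon>0$,

$$\sum_{B:\ \sigma_B^{-2}>1+\varepsilon/\sqrt l}\pi_B\le l^Ch^{-d}e^{-b^2/2}e^{-\varepsilon b^2/(2\sqrt l)}\le e^{-\varepsilon\sqrt l/2}.$$

This remains true if $\varepsilon=\varepsilon_n$ tends to zero slowly enough. Thus $\vartheta_B=1+o(l^{-1/2})$ uniformly, except on a set of blocks whose total weight is smaller than any power of $1/l$. The exponentials in (24) are at most $l^C$, so these blocks are negligible.

Put $\bar\vartheta:=\sum_B\pi_B\vartheta_B=1+o(l^{-1/2})$ and $a=a_n:=\bar\vartheta b$. The linear terms cancel in Taylor's formula, so

$$\sum_B\pi_Be^{-(\vartheta_B-\bar\vartheta)x}=1+o\big((1+x^2)/l\big).$$

Since $b^2\sim2l$, formula (24) gives

$$\Lambda\Big(b+\frac xa\Big)=\exp\Big\{-x-\frac{x^2}{4l}+o\Big(\frac{1+x^2}l\Big)\Big\},\qquad|x|\le3\log l.\tag{25}$$

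The functions $G'$ and $G''$ decay at least exponentially. By Lemma 15 and Taylor's formula,

$$\mathbf P\big(a(\tilde\beta-b)\le x\big)=G_n(x)+o(1/l)$$

uniformly in this range. Outside the range, $G_n$ is within $o(1/l)$ of $0$ or $1$, and by monotonicity so is the probability. Finally, Lemma 14 allows us to replace $\tilde\beta$ by $\beta_n(D_n)$. Proposition 8 is proved. □

## 6. Proofs of Propositions 4 and 5

**6.1. Proof of Proposition 4.** Partition $\mathbb R^d$ into cubes of side $Lh$, each containing one of the cubes that define the blocks. Let $u=b+x/a$ with $|x|\le2$.

Suppose that a cube of the partition lies in $D_n$. Let $B$ be its block and $t$ any of its points. Increasing $f$ in the definition of $Z$ amounts, in distribution, to adding an independent Gaussian field. By Anderson's inequality,

$$\mathbf P\big(e^{-2\omega_n}w(t)M_n>u\big)\le P_B(u)\le\mathbf P\big(e^{2\omega_n}w(t)M_n>u\big).$$

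Lemma 16 then gives $P_B(u)=(1+O(l\omega_n))\,\mathbf P(w(t)M_n>u)$.

Only $O(h^{1-d})$ other cubes meet $D$. By (17), each contributes at most $h^{d-o(1)}$ to $\Lambda(u)$ and to $\Theta_n(u)$. So (25) yields

$$\Theta_n(b+x/a)=\exp\{-x-x^2/(4l)+O(l\omega_n)+o(1/l)\}.$$

As $\Theta_n$ is monotone, both $a(A_n-b)$ and $a(A_n'-b)-1$ are $O(l\omega_n)+o(1/l)$.

This bound is always $o(1)$, which gives (1) by Theorem 1. If $\omega(r)=o(1/\log^2r)$, the bound is $o(1/l)$. Proposition 8 then holds with the new constants, and so does the argument of Subsection 3.2. □

**6.2. Proof of Proposition 5.** We choose $n_k$ recursively. Write $\ell_k:=l_{n_k}$ and put

$$r_0:=1,\qquad r_k:=r_{k-1}\exp\{\gamma^2-\gamma\sqrt{\ell_k}\},\qquad\varepsilon_k:=\gamma/\sqrt{\ell_k}.$$

We require that $\ell_1$ be large and that $\ell_{k+1}\ge\max\{\ell_k^3,1/r_k\}$. Then $|\log r_k|\sim\gamma\sqrt{\ell_k}$.

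Let $V$ be the continuous function on $[0,1]$ that vanishes at $0$, equals $\varepsilon_k$ on $[r_k+r_k^2,r_{k-1}]$, and is linear on each interval $I_k:=[r_k,r_k+r_k^2]$. Put $\psi=(1+V)^{-1/2}$ on $[0,1]$ and $\psi=0$ elsewhere.

We have $\varepsilon_k\le C/|\log r_k^2|$. So, for small $r$, the total increase of $V$ over the intervals $I_k$ with $r_k^2\le r$ is at most $C/|\log r|$. On the other intervals its slope is at most $C/(r|\log r|)$. Hence $\omega(r)=O(1/|\log r|)$.

From now on $n=n_k$. Then $\omega_n\le\varepsilon_{k+1}+2Lh/r_k^2=o(1/l)$. Thus (16) holds, and we may use Lemmas 14–17 and formula (24). Put $p:=\mathbf P(M_n>b)$. By Lemma 16, the blocks fall into the following classes.

1. There are $(1+o(1))r_k/(Lh)$ complete blocks in $[0,r_k]$. Each has $\pi_B\sim p$ and $\sigma_B^{-2}=1+o(1/l)$.

2. There are $(1+o(1))r_{k-1}/(Lh)$ blocks in $[r_k+r_k^2,r_{k-1}]$. Each has $\pi_B\sim pe^{-\varepsilon_kb^2/2}$ and $\sigma_B^{-2}=1+\varepsilon_k$.

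3. The blocks with $\sigma_B^{-2}>1+2\varepsilon_k$ have $\pi_B\le l^Cpe^{-\varepsilon_kb^2}$, by (17). As the first class has weight at most one, their total weight is at most $l^Cr_k^{-1}e^{-\varepsilon_kb^2}\le e^{-\gamma\sqrt l/2}$.

4. Every other block meets $I_k$ or $I_{k-1}$, or is the incomplete block at zero. Comparison with the first two classes bounds their total weight by $C(r_k+r_{k-1})=o(1)$.

It follows that

$$1\sim\frac p{Lh}\big(r_k+r_{k-1}e^{-\varepsilon_kb^2/2}\big).$$

Both terms in the parentheses equal $\exp\{-(\gamma+o(1))\sqrt l\}$, and $\log p=-b^2/2+O(\log l)$. Therefore $b^2/2=l-(\gamma+o(1))\sqrt l$, and $\varepsilon_kb^2/2=\gamma\sqrt l-\gamma^2+o(1)$. By the definition of $r_k$, each of the first two classes has weight $1/2+o(1)$.

Hence the variance of $\vartheta_B$ under the weights $\pi_B$ is $(\gamma^2/4+o(1))/l$. Outside the negligible third class we have $\vartheta_B=1+O(l^{-1/2})$. Expanding (24) as in Subsection 5.5 now gives

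$$\Lambda\Big(b+\frac xa\Big)=\exp\Big\{-x-\Big(1-\frac{\gamma^2}2\Big)\frac{x^2}{4l}+o\Big(\frac{1+x^2}l\Big)\Big\},\qquad|x|\le3\log l.$$

Neither Proposition 9 nor the verification of ($\overline{\mathrm D}$) in Corollary 3(a) used the rate in (4). Here $\Psi_n=\emptyset$ and $\rho_n=0$. So Lemmas 14 and 15 and Proposition 9 show that, uniformly in $x$,

$$l\,\big(F_n(x)-G(x)\big)\to\tfrac14(1-\gamma^2/2)\,x^2G'(x).$$

Lemma 10 completes the proof. □
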